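\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\diag}{diag}

\title{Stability of Spatially-Coupled Network RNA Velocities:\\
A Graph Criterion and an Asymptotically Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The network RNA velocity model of Hou, Raginsky, Pandey and Milenkovic places a gene regulatory network (GRN) in each cell of a tissue and lets cells exchange spliced RNA. Their global stability theorem requires every gene to repress every gene, and it restricts the rates. We determine which signed GRNs are monostable in all tissues that meet their spectral condition for the existence of an equilibrium. The equilibrium is unique and locally exponentially stable for all weights and all such tissues if and only if no gene has, in its own strongly connected component, both an activator and a repressor other than itself. For GRNs without self-repression, the same criterion characterizes global stability. Purely repressive GRNs are globally stable for all positive rates. For arbitrary sign patterns with normalized activation strength at most $p\in(0,1)$, we show that the critical normalized repression strength, below which global stability is guaranteed, has order $(1-p)^2/p^2$ and equals $(16+O(p))/p^2$ as $p\to0$.
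\end{abstract}

\section{Introduction and Problem Formulation}

RNA velocity predicts how the expression of a gene is about to change from the amounts of its unspliced and spliced transcripts~\cite{LaManno}. The original equations treat each gene and each cell separately. Hou, Raginsky, Pandey and Milenkovic~\cite{HRPM} added regulation among $n_g$ genes and exchange among $n_c$ cells. In their model, the unspliced and spliced concentrations of gene $g$ in cell $i$ obey
\begin{equation}\label{eq:model}
\begin{aligned}
\dot u_i^g&=\alpha_i^gR_g(s_i)-\beta_i^gu_i^g,
\qquad R_g(s_i)=\frac{1+[W^+s_i]_g}{1+[W^-s_i]_g},\\
\dot s_i^g&=\beta_i^gu_i^g-\gamma_i^gs_i^g+c\sum_{j=1}^{n_c}A_{ij}(s_j^g-s_i^g).
\end{aligned}
\end{equation}
We have absorbed their constant $\kappa>0$ into the weights. The matrices $W^\pm$ are nonnegative, with $W^+_{gq}W^-_{gq}=0$. The GRN has an activating edge $q\to g$ if $W^+_{gq}>0$ and a repressing edge if $W^-_{gq}>0$. Loops are allowed. By a \emph{tissue} we mean a choice of $n_c$, of positive rates $\alpha_i^g,\beta_i^g,\gamma_i^g$, of $c\ge0$, and of a nonnegative matrix $A$ with zero diagonal. All states lie in the nonnegative orthant. We call \eqref{eq:model} \emph{globally stable} if it has a locally exponentially stable equilibrium that attracts every solution.

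Let $\alpha,\beta,\gamma$ be the diagonal matrices of all the rates, and put
\[
\bW^\pm=I_{n_c}\otimes W^\pm,\qquad \bA=A\otimes I_{n_g},\qquad
\Lambda=\gamma^{-1}(\alpha\bW^++c\bA).
\]
An equilibrium exists if the spectral radius satisfies $\rho(\Lambda)<1$ \cite[Theorem~3.1]{HRPM}.\footnote{The displayed formula in \cite{HRPM} has $c\bA\gamma^{-1}$ where the entrywise definition in the proof has $c\gamma^{-1}\bA$. We follow the proof. The examples in Theorem~\ref{thm:converse} satisfy both versions of the condition.} The main stability result \cite[Theorem~3.2]{HRPM} gives global asymptotic stability, for symmetric $A$, under two more hypotheses. The splicing and degradation rates must be large compared with a Lipschitz constant of the transcription term, and $\min_g[W^-s]_g\ge\delta\|s\|_1$ must hold for some $\delta>0$ and all $s\ge0$. Testing this inequality on unit vectors shows that every entry of $W^-$ is positive, so $W^+=0$. A separate lemma treats $W^-=0$. Neither result applies to a GRN with edges of both signs.

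The closest other work concerns a single compartment with no splicing step. Blanchini, Breda, Giordano and Liessi~\cite{BBGL} proved uniqueness and local stability of the positive equilibrium when Michaelis--Menten interactions are added together. Sontag~\cite{SontagMM} proved global stability by means of Thompson's metric~\cite{Thompson}. His argument covers production functions whose logarithmic derivatives have absolute sum below one. In \eqref{eq:model}, activation and repression multiply, and this sum can approach two. Logarithmic gain above one is the classical requirement for a switch~\cite{CherryAdler}, and a two-gene system with ratios of affine functions can indeed be bistable~\cite{SontagBi}. These results do not say which graphs allow a switch in \eqref{eq:model}, or how strong the regulation must be.

We address both questions. The first main result, Corollary~\ref{cor:main}, identifies the signed graphs for which $\rho(\Lambda)<1$ alone guarantees a unique, locally exponentially stable equilibrium. Among graphs without self-repression, these are also exactly the graphs for which it guarantees global stability. The second main result, Theorem~\ref{thm:sharp}, concerns arbitrary graphs with normalized activation strength below one. It locates the worst-case boundary of global stability up to absolute constants, and with the exact leading constant when activation is weak.

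Section~\ref{sec:stable} gives the sufficient conditions on the graph, and Section~\ref{sec:converse} gives the converse. Section~\ref{sec:threshold} treats the threshold. Matrix background and all proofs are in the Supplementary Information (SI).

\section{Equilibria and Stability from the GRN Topology}\label{sec:stable}

\subsection{Equilibria.}
Let $L=\diag(A\one)-A$ and $H=\gamma+c(L\otimes I_{n_g})$. Then \eqref{eq:model} reads
\[
\dot u=\alpha R(s)-\beta u,\qquad \dot s=\beta u-Hs.
\]
The matrix $H^{-1}$ is nonnegative, does not mix different genes, and satisfies $H^{-1}\gamma\one=\one$. Equilibria are strictly positive. Through the transcription flux $f=\beta u=Hs$, they correspond to the nonnegative fixed points of
\[
\Phi(f):=\alpha R(H^{-1}f).
\]
Inequalities and absolute values of vectors and matrices are taken entrywise.

\begin{lemma}\label{lem:basic}
\textup{(a)} If $\rho(H^{-1}\alpha\bW^+)<1$, then an equilibrium exists and all solutions are bounded. This condition holds if $\rho(\Lambda)<1$. It holds in every tissue if the activating edges form no directed cycle.

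\textup{(b)} If $f=\Phi(f)\ge0$ and $\rho(|D\Phi(f)|)<1$, then the corresponding equilibrium is locally exponentially stable for all positive splicing rates.
\end{lemma}

The existence statement uses the Brouwer argument of \cite{HRPM}, keeping the diagonal of the Laplacian.

\subsection{Stability.}
Call an edge \emph{recurrent} if it lies on a directed cycle, that is, if its ends belong to the same strongly connected component. A loop counts as a cycle. A gene is \emph{mixed} if it receives a recurrent activating edge and a recurrent repressing edge. It is \emph{conflicted} if, moreover, the repressing edge can be chosen to come from a different gene.

\begin{theorem}\label{thm:local}
Suppose that no gene is conflicted. Then, in every tissue, \eqref{eq:model} has at most one equilibrium, and any equilibrium is locally exponentially stable.
\end{theorem}

Self-repression can push the total logarithmic gain of a gene above one. It causes no local instability because it acts through only one intermediate step, namely splicing.

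\begin{theorem}\label{thm:global}
Suppose that no gene is mixed. Then \eqref{eq:model} is globally stable in every tissue in which it has an equilibrium. In particular, it is globally stable whenever $\rho(\Lambda)<1$, and in every tissue if the activating edges form no directed cycle.
\end{theorem}

For $W^+=0$, this gives the global stability conclusion of \cite[Theorem~3.2]{HRPM} with no assumption on the density of $W^-$, the rates, the symmetry of $A$, or $\rho(\Lambda)$. The proof adapts the Thompson-metric idea used in \cite{SontagMM}. We add weights to handle splicing and transport, and an induction over components to handle regulators of either sign that lie upstream.

\section{Multistability in Spatially-Coupled Models}\label{sec:converse}

A single conflicted gene is enough to produce a switch in a suitable tissue.

\begin{theorem}\label{thm:converse}
Suppose that some gene is conflicted. After the nonzero diagonal entries of $W^\pm$ are replaced, if necessary, by smaller positive numbers, there is a tissue with the following properties:
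\begin{enumerate}
\item $A$ is the adjacency matrix of a connected undirected graph with at most $12n_g$ vertices and maximum degree at most four;
\item $\rho(\Lambda)<1$;
\item for all positive splicing rates, \eqref{eq:model} has at least two locally exponentially stable equilibria.
\end{enumerate}
\end{theorem}

The off-diagonal weights are left unchanged. Thus, for a GRN without loops, the theorem holds for every choice of weights. In the construction, each cell transcribes at most one gene at an appreciable rate. A chain of cells can then follow a closed walk in the GRN. Following a walk twice makes its sign positive, and two positive feedback paths that meet at the conflicted gene can have total gain above one.

Combining Lemma~\ref{lem:basic}(a) with the last three theorems gives the classification.

\begin{corollary}\label{cor:main}
For a signed GRN, the following are equivalent:
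\begin{enumerate}
\item[\textup{(i)}] no gene is conflicted;
\item[\textup{(ii)}] for all weights with this sign pattern and all tissues with $\rho(\Lambda)<1$, there is exactly one equilibrium, and it is locally exponentially stable.
\end{enumerate}
If no self-repressing gene receives a recurrent activating edge, they are also equivalent to:
\begin{enumerate}
\item[\textup{(iii)}] for all such weights and tissues, \eqref{eq:model} is globally stable.
\end{enumerate}
\end{corollary}

The cellular network matters here. Consider two genes that repress each other, with gene~1 also activating itself. In an isolated cell, put $\theta=\alpha^1/\gamma^1$. The condition $\rho(\Lambda)<1$ says that $\theta W^+_{11}<1$, and at equilibrium
\[
s^1=\frac{\theta}{1-\theta W^+_{11}+W^-_{12}s^2}.
\]
This is the equilibrium equation of a gene that is only repressed. By Theorem~\ref{thm:global}, the isolated cell has exactly one equilibrium. Yet gene~1 is conflicted, so some tissue made of such cells is multistable. Multistability caused by compartments was found earlier for phosphorylation cycles~\cite{Harrington}.

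\section{Global Stability for Arbitrary Sign Patterns}\label{sec:threshold}

For general graphs we measure the weights against the basal expression levels $\mu^q:=\max_i\alpha_i^q/\gamma_i^q$. We say that the system has \emph{strengths at most $(p,r)$} if
\[
\sum_qW^+_{gq}\mu^q\le p\qquad\text{and}\qquad\sum_qW^-_{gq}\mu^q\le r\qquad\text{for all }g.
\]
These quantities do not involve $A$, $c$ or $\beta$.

\begin{theorem}\label{thm:quant}
Let $0\le p<1$ and $r\ge0$, and suppose that
\begin{equation}\label{eq:cond}
pr<(1-p)^2\qquad\text{or}\qquad p^2r<16(1-p)^4(1-2p).
\end{equation}
Then every system \eqref{eq:model} with strengths at most $(p,r)$ is globally stable.
\end{theorem}

The first inequality keeps the total logarithmic gain of each gene below one on an attracting box, as in \cite{SontagMM}. For small $p$, it allows $r$ of order $1/p$. The second allows $r$ of order $1/p^2$, where the gain of a gene can exceed one even at equilibrium. The improvement comes from a trade-off: a gene that is very sensitive to its repressors is weakly expressed, and so has little effect as an activator.

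Let $r_*(p)$ be the supremum of the $r$ for which all systems \eqref{eq:model} with strengths at most $(p,r)$ are globally stable, over all GRNs and tissues.

\begin{theorem}\label{thm:sharp}
For $0<p<1$,
\[
16(1-p)^4(1-2p)\le p^2r_*(p)\le16+4p
\qquad\text{and}\qquad
\frac13\le\frac{p^2r_*(p)}{(1-p)^2}\le288.
\]
In particular, $p^2r_*(p)=16+O(p)$ as $p\to0$. The upper bounds already hold for one cell with four genes.
\end{theorem}

\section{Conclusion}
Under the condition $\rho(\Lambda)<1$, monostability for all weights and tissues can be read from the strongly connected components of the GRN. The same is true of global stability when no self-repressing gene receives a recurrent activating edge. One case remains open. If a GRN has mixed genes but no conflicted gene, we have proved uniqueness and local stability, but we have proved global attraction only under \eqref{eq:cond}. The exact value of $r_*(p)$ for fixed $p$ is also undetermined.

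\newpage
\appendix
\centerline{\textbf{Supplementary Information}}

\section{Nonnegative matrices and systems}

By an \emph{M-matrix} we mean an invertible matrix with nonpositive off-diagonal entries and a nonnegative inverse. We use three standard facts; see \cite[Chapter~6]{BP} for the first.
\begin{enumerate}
\item[(F1)] A matrix $M$ with nonpositive off-diagonal entries is an M-matrix if and only if $-M$ is Hurwitz. Positive row sums suffice, and adding a nonnegative diagonal matrix preserves the property. If $M$ is an M-matrix and $B\ge0$, then $M-B$ is an M-matrix if and only if $\rho(M^{-1}B)<1$.
\item[(F2)] If $J$ and $J'$ have the same diagonal and $|J'_{kl}|\le J_{kl}$ for $k\ne l$, then $|e^{tJ'}|\le e^{tJ}$ for $t\ge0$.
\item[(F3)] If a $C^1$ map $T$ sends a compact box into its interior and $\det(I-DT)>0$ at every fixed point, then $T$ has exactly one fixed point. This holds because the Brouwer degree of $\mathrm{id}-T$ is one.
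\end{enumerate}
The nonnegative orthant is forward invariant for \eqref{eq:model} \cite[Lemma~3.1]{HRPM}. Since $0<R(s)\le\one+\bW^+s$ there, solutions exist for all $t\ge0$ and are strictly positive for $t>0$.

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
Define
\[
J_B=\begin{bmatrix}-\beta&B\\ \beta&-H\end{bmatrix},
\qquad\text{so that}\qquad
(-J_0)^{-1}=\begin{bmatrix}\beta^{-1}&0\\ H^{-1}&H^{-1}\end{bmatrix}.
\]
By (F1), for $B\ge0$ the matrix $J_B$ is Hurwitz if and only if $\rho(H^{-1}B)<1$.

(a) Every solution is bounded above by a solution of the affine cooperative system with Hurwitz matrix $J_{\alpha\bW^+}$ and constant input $(\alpha\one,0)$. The map $s\mapsto H^{-1}\alpha R(s)$ sends the box
\[
0\le s\le(I-H^{-1}\alpha\bW^+)^{-1}H^{-1}\alpha\one
\]
into itself, so it has a fixed point. If $\rho(\Lambda)<1$, then $\gamma-c\bA-\alpha\bW^+$ is an M-matrix. Hence so is $H-\alpha\bW^+$, and (F1) gives $\rho(H^{-1}\alpha\bW^+)<1$. If the activating edges form no cycle, then $H^{-1}\alpha\bW^+$ is nilpotent.

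(b) The $((i,g),(j,q))$ entry of $D\Phi$ is the single product $\alpha_i^g\,\partial_qR_g(s_i)\,(H^{-1})_{(i,q),(j,q)}$. Thus $|D\Phi|=\alpha|DR|H^{-1}$, and $J_{\alpha|DR|}$ is Hurwitz. By (F2), so is the Jacobian $J_{\alpha DR}$ of \eqref{eq:model}. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
Fix an equilibrium $(u^*,s^*)$ and put $y=u/u^*$, $z=s/s^*$, entrywise. The equilibrium equations turn \eqref{eq:model} into
\begin{equation}\label{eq:norm}
\dot y_i^g=\beta_i^g(F_i^g-y_i^g),\qquad
\dot z_i^g=k_i^g(y_i^g-z_i^g)+\sum_jk_{ij}^g(z_j^g-z_i^g),
\end{equation}
where $k_i^g=\beta_i^gu_i^{g*}/s_i^{g*}>0$, $k_{ij}^g=cA_{ij}s_j^{g*}/s_i^{g*}\ge0$, and
\[
F_i^g=\frac{a_0+\sum_qa_qz_i^q}{b_0+\sum_qb_qz_i^q}.
\]
Here $(a_0,\dots,a_{n_g})$ and $(b_0,\dots,b_{n_g})$ are probability vectors depending on $(i,g)$, with $a_0,b_0>0$. We have $a_q>0$ exactly when $q$ activates $g$, and $b_q>0$ exactly when $q$ represses $g$. Order the strongly connected components so that edges between components point forward.

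\emph{Uniqueness.} Let $(y,z)$ describe a different equilibrium, and let $C$ be the first component on which $z\not\equiv1$. Let $M>1$ be the largest value of $\max(z_i^g,1/z_i^g)$ over all cells and all $g\in C$. After exchanging the two equilibria if needed, we may assume that $z_i^g=M$ for some $i$ and some $g\in C$. Then \eqref{eq:norm} gives $F_i^g=y_i^g\ge M$.

If $g$ has no activator in $C$, the numerator of $F_i^g$ is $1$ and the denominator exceeds $1/M$. Otherwise, the only possible repressor of $g$ in $C$ is $g$ itself. The numerator is then less than $M$ and the denominator is at least $1$. In both cases $F_i^g<M$, a contradiction.

\emph{Local stability.} Suppose that the linearization of \eqref{eq:norm} at $y=z=\one$ has an eigenvector $(\hat y,\hat z)$ with eigenvalue $\lambda$, where $\operatorname{Re}\lambda\ge0$. Then
\[
\hat y_i^g=\theta_i^g\sum_q(a_q-b_q)\hat z_i^q,\qquad
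\theta_i^g:=\frac{\beta_i^g}{\lambda+\beta_i^g},
\]
so $\hat z\ne0$. Note that $|\theta_i^g|\le1$ and $\operatorname{Re}\theta_i^g>0$. Let $C$ be the first component on which $\hat z\ne0$, and let $M=|\hat z_i^g|$ be the largest modulus on $C$. We have
\[
\Big(\lambda+k_i^g+\sum_jk_{ij}^g+k_i^g\theta_i^gb_g\Big)\hat z_i^g
=\sum_jk_{ij}^g\hat z_j^g
+k_i^g\theta_i^g\Big(\sum_{q\in C}a_q\hat z_i^q-\sum_{q\in C\setminus\{g\}}b_q\hat z_i^q\Big).
\]
The real part of the coefficient on the left is at least $k_i^g+\sum_jk_{ij}^g$. Since $g$ is not conflicted, one of the last two sums vanishes, and the other has modulus less than $M$. The right side therefore has modulus less than $(k_i^g+\sum_jk_{ij}^g)M$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:global}}
By Theorem~\ref{thm:local} and Lemma~\ref{lem:basic}, it remains to show that every positive solution of \eqref{eq:norm} tends to $(\one,\one)$. Let $h(x)=\max(x,1/x)-1$ for $x>0$. This function is convex and satisfies
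\[
h(1/x)=h(x),\qquad 1+h(xx')\le(1+h(x))(1+h(x')).
\]
By convexity, the right derivatives along \eqref{eq:norm} obey
\begin{align*}
D^+h(y_i^g)&\le\beta_i^g\big(h(F_i^g)-h(y_i^g)\big),\\
D^+h(z_i^g)&\le k_i^g\big(h(y_i^g)-h(z_i^g)\big)+\sum_jk_{ij}^g\big(h(z_j^g)-h(z_i^g)\big).
\end{align*}

We use induction on the component $C$. Let $\varepsilon(t)$ be the maximum of $h(z_i^q)$ over all cells and all genes in earlier components, with $\varepsilon=0$ for the first component. Assume that $\varepsilon(t)\to0$. Let $\zeta(t)$ be the same maximum over $C$. Since no gene is mixed,
\[
\eta:=\max_{i,\;g\in C}\ \sum_{q\in C}(a_q+b_q)<1.
\]
For $g\in C$, one of the two affine expressions in $F_i^g$ involves no gene of $C$. By convexity, its $h$-value is at most $\varepsilon$, and that of the other is at most $\eta\zeta+\varepsilon$. Fix $\eta<\eta'<\theta<1$. For all large $t$,
\[
h(F_i^g)\le(1+\varepsilon)(1+\eta\zeta+\varepsilon)-1\le\eta'\zeta+3\varepsilon.
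\]
Put $V=\max_{i,\,g\in C}\max\{h(y_i^g)/\theta,\ h(z_i^g)\}$. A $y$-term attaining the maximum has right derivative at most $\beta_i^g((\eta'-\theta)V+3\varepsilon)/\theta$. A $z$-term attaining it has right derivative at most $-k_i^g(1-\theta)V$. Hence $D^+V\le-c_1V+c_2\varepsilon$ for some constants $c_1,c_2>0$, and $V\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}
Let $m$ be a conflicted gene. Choose a simple cycle $C^-$ from $m$ to $m$, of length at least two, whose last edge $b\to m$ is repressing. Choose a simple cycle $C^+$ from $m$ to $m$ whose last edge $a\to m$ is activating. We distinguish \emph{Case~I}, where $a\ne m$, from \emph{Case~II}, where $C^+$ is the loop at $m$. We first work at a limiting value of the parameters and then perturb. Only the fixed-point map $\Phi$ and the matrix $\Lambda$ are passed to the limit.

\medskip\noindent\emph{Step 1: the tissue.}
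We define a directed graph, the \emph{skeleton}. Each vertex $v$ has a gene label $g(v)$. Each edge $v\to v'$ is a copy of the GRN edge $g(v)\to g(v')$ and has its sign.
\begin{itemize}
\item In Case~I, take two directed cycles that share only a vertex $v_0$, labeled $m$. They follow the closed walks $C^-C^-$ and $C^-C^+C^-C^+$.
\item In Case~II, take one directed cycle following $C^-C^-$. Let $v_0$ be one of its two vertices labeled $b$.
\end{itemize}
Each skeleton cycle has a positive, even number of repressing edges. The in-neighbors of a vertex have labels different from its own and from each other. For $v_0$ in Case~I, this uses $a\ne b$, which follows from $W^+_{mq}W^-_{mq}=0$.

Create a \emph{producer} cell for each vertex. For each edge $v\to v'$, create a \emph{relay} cell joined to $v$ and $v'$. In Case~II, also attach a \emph{leaf} cell to each of the two producers labeled $m$. The skeleton has at most $6n_g$ edges in Case~I and at most $2n_g$ in Case~II, so property~1 holds. Set $c=1/5$.

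The \emph{territory} $T_v$ consists of $v$, the relays and heads of the edges leaving $v$, and any leaves attached to these cells. We call the pairs $(i,g(v))$ with $i\in T_v$ \emph{live}. By the property of in-neighbors above, distinct territories with the same label are disjoint. They are also nonadjacent: every cell edge has a relay or a leaf as an end, and a territory containing such a cell contains all its neighbors.

Set $\gamma_i^g=1$ on live pairs, apart from the changes in Step~2, and $\gamma_i^g=K$ on all other pairs. For now, let the transcription rates vanish except for gene $g(v)$ in producer $v$ and gene $m$ in the leaves. Also set the diagonal entries of $W^\pm$ to zero, except for $w:=W^+_{mm}$ in Case~II.

By block inversion, $H^{-1}$ has a limit as $K\to\infty$. The limit has one block for each set $T_v\times\{g(v)\}$, equal to the inverse of the corresponding principal submatrix of $H$, and vanishes elsewhere. Each block is entrywise positive because $T_v$ is connected. In Steps~2--5, $\Phi$ is defined with this limit.

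Call a producer \emph{ordinary} unless it has a leaf. Write $\alpha_v$ and $f_v$ for its transcription rate and flux. Define the \emph{output} $o_v$ to be $f_v$ for an ordinary producer, and the level $s_v^m$ for a producer with a leaf. The fixed-point equation of an ordinary producer is
\begin{equation}\label{eq:ordinary}
f_v=\alpha_v\prod_{v'\to v}(1+\nu_{v'v}\,o_{v'})^{\pm1}.
\end{equation}
The exponent is the sign of the edge, and the constants $\nu_{v'v}>0$ do not depend on the transcription rates. The logarithmic derivative of a factor with respect to $o_{v'}$ tends to $\pm1$ as $o_{v'}\to\infty$.

\medskip\noindent\emph{Step 2: a two-cell amplifier for Case II.}
Index a leaf by $1$ and its producer by $2$. For parameters $\Gamma>1$ and $n\ge6$, set
\[
\gamma_1^m=\gamma_2^m=\Gamma,\qquad
\alpha_1^m=\alpha_2^m=(\Gamma-1)/w,\qquad
\gamma_1^b=c(n-1)\ge1.
\]
Then $s_2^b=ns_1^b$. Write $W^-_{mb}s_1^b=x/\Gamma$, so that $x$ is a positive multiple of the flux of the preceding producer. The levels of $m$ in the next relay and the next producer are fixed fractions of $s_2^m$, independent of $\Gamma$ and $n$. Eliminating these two levels gives
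\[
\widehat H\begin{bmatrix}s_1^m\\ s_2^m\end{bmatrix}
=\frac{\Gamma-1}{w}
\begin{bmatrix}(1+ws_1^m)/(1+x/\Gamma)\\ (1+ws_2^m)/(1+nx/\Gamma)\end{bmatrix},
\qquad
\widehat H=\begin{bmatrix}\Gamma+c&-c\\-c&\Gamma+d\end{bmatrix},
\]
with a constant $d\in(2c,3c)$. In the variables $\sigma_j=ws_j^m/\Gamma$, this becomes
\begin{align*}
(1+c+x+cx/\Gamma)\sigma_1-c(1+x/\Gamma)\sigma_2&=1-1/\Gamma,\\
(1+d+nx+dnx/\Gamma)\sigma_2-c(1+nx/\Gamma)\sigma_1&=1-1/\Gamma.
\end{align*}
For $x\ge0$, the coefficient matrix is an M-matrix with row sums at least one. The solution is therefore unique, is rational in $x$, and satisfies $0<\sigma_j\le1$. As $\Gamma\to\infty$,
\[
\sigma_2(x)\to\frac{1+c/E}{1+d+nx-c^2/E},\qquad E:=1+c+x,
\]
in $C^1$ near $x=1$. At $x=1$, the limit of $-x\sigma_2'/\sigma_2$ is
\[
\frac{c}{E(E+c)}+\frac{n+c^2/E^2}{1+d+n-c^2/E}.
\]
The first term is a positive constant, and the second tends to one as $n\to\infty$. We can thus fix $n$ and $\theta>1$ such that, for all large $\Gamma$, the logarithmic derivative of the output $s_2^m$ at $x=1$ is below $-\theta$. The output $s_2^m=\Gamma\sigma_2(1)/w$ itself tends to infinity with $\Gamma$.

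The $2\times2$ diagonal block of $D\Phi$ belonging to the two fluxes of $m$ is nonnegative and at most $(\Gamma-1)\widehat H^{-1}$. Since $\widehat H\one\ge\Gamma\one$, this block has spectral radius below one for every $x\ge0$.

\medskip\noindent\emph{Step 3: a return map with slope above one.}
Given $f_{v_0}=\xi\ge0$, equation \eqref{eq:ordinary} and Step~2 determine the other fluxes successively along the skeleton. The remaining equation, at $v_0$, has the form $\xi=\Psi(\xi)$. The function $\Psi$ is rational and positive on $[0,\infty)$. It is bounded, because each skeleton cycle passes through a repressing factor or an amplifier, and both are bounded.

We may prescribe any positive fluxes for the ordinary producers and then solve \eqref{eq:ordinary} for the $\alpha_v$. This gives a fixed point $\xi_0$. By the chain rule, $\Psi'(\xi_0)$ is the sum, over the skeleton cycles, of the products of the logarithmic derivatives along them. Each product has an even number of negative factors.

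In Case~I, let all the prescribed fluxes tend to infinity. Then $\Psi'(\xi_0)\to2$. In Case~II, prescribe the fluxes of the two producers labeled $b$ so that $x=1$ in both amplifiers. Let $\Gamma$ and all other ordinary fluxes tend to infinity. The constants in \eqref{eq:ordinary} do not depend on $\Gamma$, so $\liminf\Psi'(\xi_0)\ge\theta^2$. In either case, fix parameters with $\Psi'(\xi_0)>1$.

\medskip\noindent\emph{Step 4: two fixed points that pass the stability test.}
The rational function $\Psi(\xi)/\xi$ tends to $\infty$ at $0$, tends to $0$ at $\infty$, and crosses the value $1$ upward at $\xi_0$. It has finitely many critical values. Multiply $\alpha_{v_0}$, and hence $\Psi$, by a factor close to one, so that an upward crossing persists and $1$ is not a critical value. The smallest and largest fixed points of $\Psi$ are then distinct, and $\Psi'<1$ at both.

We claim that $\rho(|D\Phi|)<1$ at the two corresponding fixed points of $\Phi$. Rows with zero transcription rate vanish, so we restrict $D\Phi$ to the transcribed pairs. All skeleton cycles have positive sign. Hence there is a diagonal matrix $\Sigma$ with entries $\pm1$ such that $\Sigma\,D\Phi\,\Sigma=|D\Phi|$, where a leaf gets the sign of its producer.

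Deleting the row and column of $v_0$ from $|D\Phi|$ leaves a block triangular matrix $B_0$. Its diagonal blocks are zero or the amplifier blocks of Step~2, so $\rho(B_0)<1$. By implicit differentiation, the Schur complement of $I-B_0$ in $I-|D\Phi|$ equals $1-\Psi'>0$. The block inverse formula now gives $(I-|D\Phi|)^{-1}\ge0$, and (F1) proves the claim.

\medskip\noindent\emph{Step 5: the spectral condition.}
In the limit $K\to\infty$, the rows of $\Lambda$ indexed by non-live pairs vanish. Group the live pairs by territory. The nonzero off-diagonal blocks correspond to activating skeleton edges. These edges form no cycle, so the matrix is block triangular. Within a diagonal block, the row sums are at most $(\Gamma-1+3c)/\Gamma<1$ for gene $m$ in an amplifier, and at most $4c<1$ elsewhere. Thus $\rho(\Lambda)<1$.

The same holds with $c\bA\gamma^{-1}$ in place of $c\gamma^{-1}\bA$. In that version, a non-live pair has a zero column if its cell is a relay, and a zero row otherwise. The live part is again block triangular, and its diagonal blocks are conjugate by $\gamma$ to those above.

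\medskip\noindent\emph{Step 6: perturbation.}
The objects $\Phi$, $D\Phi$ and $\Lambda$ depend continuously on $1/K$, $\alpha$ and $W^\pm$, and $I-D\Phi$ is invertible at both fixed points. Take $K$ large and finite. Give small positive values to the vanishing transcription rates and to the diagonal weights that were removed. By the implicit function theorem, two distinct fixed points persist, with $\rho(|D\Phi|)<1$ and $\rho(\Lambda)<1$. They are positive, since $f=\alpha R(H^{-1}f)$ and $R>0$ near the orthant. Lemma~\ref{lem:basic}(b) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:quant}}
We begin with a lemma on fixed points. Deducing uniqueness from the Brouwer degree follows the approach of \cite{BBGL}.

\begin{lemma}\label{lem:static}
Let $S,U^+,U^-$ be nonnegative square matrices with row sums at most $1,p,r$, respectively, and suppose that $S$ has no zero row. Assume $p<1$ and \eqref{eq:cond}. Put $Q(x)=(\one+U^+x)/(\one+U^-x)$, entrywise. Then $x\mapsto SQ(x)$ has exactly one nonnegative fixed point, and $\rho(S|DQ|)<1$ there.
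\end{lemma}

\begin{proof}
Let $X=1/(1-p)$. Take any nonnegative fixed point $x$, and write $P=U^+x$, $N=U^-x$ and $Q=Q(x)$. From $\|x\|_\infty\le1+p\|x\|_\infty$ we get
\[
x_k\le X,\qquad P_k\le pX,\qquad N_k\le rX,\qquad Q_k\le\frac{X}{1+N_k}.
\]
Suppose that $\rho(S|DQ|)\ge1$. By the Perron--Frobenius theorem, there is a nonzero $\delta\ge0$ with $\delta\le S|DQ|\delta\le S\varepsilon$, where
\begin{equation}\label{eq:eps}
\varepsilon_k:=Q_k\left(\frac{[U^+\delta]_k}{1+P_k}+\frac{[U^-\delta]_k}{1+N_k}\right).
\end{equation}

First assume $pr<(1-p)^2$. Let $M=\max_k\varepsilon_k/Q_k>0$. Then $\delta\le Mx$, and $P_kN_k<1$ gives
\[
\frac{\varepsilon_k}{Q_k}\le M\left(\frac{P_k}{1+P_k}+\frac{N_k}{1+N_k}\right)<M
\]
for all $k$. This is a contradiction.

Now assume the second inequality in \eqref{eq:cond}. Then $X<2$, and by the first case we may assume $r>0$. The function $\varphi(t)=t(1-t/(2X))$ is concave, vanishes at $0$, and is positive on $(0,X]$. Let $M=\max_k\varepsilon_k/\varphi(Q_k)>0$. We apply Jensen's inequality to the rows of $S$ and then to those of $U^-/r$, placing any unused weight at $0$. This gives
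\begin{equation}\label{eq:jensen}
\delta_k\le M\varphi(x_k),\qquad
[U^-\delta]_k\le Mr\,\varphi(N_k/r)=MN_k\Big(1-\frac{N_k}{2Xr}\Big).
\end{equation}
By \eqref{eq:eps},
\[
\|\delta\|_\infty\le\max_k\varepsilon_k
\le p\|\delta\|_\infty+\max_k\frac{XMN_k}{(1+N_k)^2}
\le p\|\delta\|_\infty+\frac{XM}{4}.
\]
Hence $[U^+\delta]_k\le\tau M$ for all $k$, where $\tau:=pX^2/4$. At an index $k$ that attains $M$, \eqref{eq:eps} and \eqref{eq:jensen} yield
\[
1-\frac{1}{2(1+N_k)}\le1-\frac{Q_k}{2X}=\frac{\varepsilon_k}{MQ_k}
\le\tau+\frac{N_k}{1+N_k}\Big(1-\frac{N_k}{2Xr}\Big).
\]
Multiplying by $2(1+N_k)$ and maximizing over $N_k$, we obtain
\[
1\le2\tau+2\tau N_k-\frac{N_k^2}{Xr}\le2\tau+\tau^2Xr
=\frac{pX^2}{2}+\frac{p^2rX^5}{16}<pX+(1-2p)X=1.
\]
This is again a contradiction.

Thus $\rho(S\,DQ)\le\rho(S|DQ|)<1$ at every fixed point, and so $\det(I-S\,DQ)>0$ there. The map $SQ$ sends the box $0\le x\le(X+1)\one$ into its interior, and this box contains all nonnegative fixed points. Now apply (F3).
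\end{proof}

Let $\mu=I_{n_c}\otimes\diag(\mu^1,\dots,\mu^{n_g})$, which commutes with $H$. Put
\[
x=\mu^{-1}s,\qquad S=\mu^{-1}H^{-1}\alpha,\qquad U^\pm=\bW^\pm\mu.
\]
Then $S\one\le H^{-1}\gamma\one=\one$, and equilibria correspond to solutions of $x=SQ(x)$. Since $\rho(|D\Phi|)=\rho(S|DQ|)$, Lemmas~\ref{lem:static} and~\ref{lem:basic}(b) give a unique, locally exponentially stable equilibrium. Also $\rho(H^{-1}\alpha\bW^+)=\rho(SU^+)\le p<1$, so all solutions are bounded.

For global attraction we use the doubling device for mixed monotone systems, which goes back to Gouz\'e and Cosner; see \cite{ESS}. Define
\[
Q(x,x')=\frac{\one+U^+x}{\one+U^-x'},\qquad
T(x,x')=\big(SQ(x,x'),\,SQ(x',x)\big).
\]
The map $T$ has the form in Lemma~\ref{lem:static}, with the matrices
\[
\begin{bmatrix}S&0\\0&S\end{bmatrix},\qquad
\begin{bmatrix}U^+&0\\0&U^+\end{bmatrix},\qquad
\begin{bmatrix}0&U^-\\U^-&0\end{bmatrix}.
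\]
The row sums are unchanged. Its only nonnegative fixed point is therefore $(x^*,x^*)$, where $x^*$ is the equilibrium. Moreover, $T$ preserves the order in which $(x,x')\preceq(y,y')$ means $x\le y$ and $x'\ge y'$.

Let $\overline x$ and $\underline x$ be the entrywise upper and lower limits of a solution as $t\to\infty$. By variation of constants with the matrix $J_0$, the function $x(t)$ is a decaying term plus the convolution of $Q(x(\cdot))$ with a nonnegative kernel of integral $S$. Hence
\[
(\overline x,\underline x)\preceq T(\overline x,\underline x).
\]
In particular, $\|\overline x\|_\infty\le1+p\|\overline x\|_\infty$, so $(\overline x,\underline x)\preceq(X\one,0)$. We also have $T(X\one,0)\preceq(X\one,0)$. The iterates $T^n(X\one,0)$ thus decrease in this order and stay above $(\overline x,\underline x)$. Their limit is a fixed point of $T$, so $x^*\le\underline x\le\overline x\le x^*$. Therefore $s(t)\to s^*$, and the equation for $u$ gives $u(t)\to u^*$. \qed

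\subsection{Proof of Theorem~\ref{thm:sharp}}
Theorem~\ref{thm:quant} gives the first lower bound, and also
\[
\frac{p^2r_*(p)}{(1-p)^2}\ge\max\{p,\ 16(1-p)^2(1-2p)\}\ge\frac13.
\]

For the upper bounds, suppose first that $p^2r>16+4p$. Let $\xi>0$ solve $\xi(1+r\xi)=1+p/2$. Substituting $p/4$ into the left side shows that $\xi<p/4$. Also $r\xi(1+r\xi)>2$, so $1/\xi<r$. Take one cell with four genes, all rates equal to one, and
\[
R_1=\frac{1+ps^3}{1+rs^2},\qquad
R_2=\frac{1+ps^4}{1+rs^1},\qquad
R_3=\frac{1}{1+s^2/\xi},\qquad
R_4=\frac{1}{1+s^1/\xi},
\]
where the superscripts are gene indices. This system has strengths at most $(p,r)$. Its equilibria correspond to the solutions of $s^1=\psi(s^2)$, $s^2=\psi(s^1)$, where
\[
\psi(t)=\frac{1+p/(1+t/\xi)}{1+rt},\qquad
\psi(\xi)=\xi,\qquad
-\psi'(\xi)=1+\frac{p/4-\xi}{1+p/2}>1.
\]
Thus $\psi(\psi(t))<t$ for $t$ slightly below $\xi$, while $\psi(\psi(0))>0$. So $\psi\circ\psi$ has a fixed point in $(0,\xi)$, and the equilibrium is not unique. This proves $p^2r_*(p)\le16+4p$. For $p\le1/2$, it follows that $p^2r_*(p)/(1-p)^2\le72$.

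For $p>1/2$, put $\omega=2(1-p)$ and start from the example above with parameters $(1/2,r_0)$, where $r_0>72$. Multiply its activating weights by $\omega$ and its repressing weights by $\omega^2$. Then give every gene a self-activation of weight $1-\omega$. The new system has strengths at most $(p,\omega^2r_0)$. In terms of the old matrices $W^\pm$, its equilibrium equations are
\[
s^g\big(\omega+\omega^2[W^-s]_g\big)=1+\omega[W^+s]_g.
\]
These are the old equations for the vector $\omega s$, so the equilibrium is again not unique. Letting $r_0\downarrow72$ gives $r_*(p)\le288(1-p)^2$, which completes the proof. \qed

\end{document}
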